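# A Short Proof of the Label Savings of PLAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Urner, Wulff and Ben-David (2013) showed that, under polynomial Probabilistic Lipschitzness, their labeling procedure PLAL followed by a nearest neighbor rule needs asymptotically fewer labels than any passive learner. We give a short, self-contained proof for the same algorithm and distributions. The error analysis reduces to one calculation: the probability that the first few sample points in a cell fail to include the label of a test point. We also obtain a stronger passive lower bound, and recover the label savings for proper learning of VC classes.

**Keywords:** active learning, label complexity, Probabilistic Lipschitzness

## 1. Introduction

An active learner sees unlabeled data and pays only for the labels it requests. When nearby instances tend to share a label, it can save by querying a few points of a cluster and copying their label to the rest. Urner et al. (2013) implement this idea in the procedure PLAL. They analyze it under Probabilistic Lipschitzness (PL), which bounds the mass of points lying close to the opposite class.

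Their central separation is their Theorem 13. It concerns distributions on $[0,1]^d$ with PL function $\lambda^n$, where $d,n\ge2$. Up to logarithmic factors, PLAL with a nearest neighbor rule reaches error $\epsilon$ with $O(\epsilon^{-1-d^2/(n(n+d))})$ labels. Every passive learner needs $\Omega(\epsilon^{-1-(d-1)/n})$ labels, and the ratio of the two label complexities tends to zero.

Most of the original proof goes into bounding the error of the classifier, in three stages:

1. A confidence budget is divided among all cells of the tree, to control the cells declared homogeneous (their Theorem 2 and Remark 3).
2. A missing-mass lemma controls the empty boxes of a second partition (their Lemma 16).
3. Four cases relate the cells to the boxes (their Lemma 15).

We replace these stages with one observation. For a test point $x$, a wrongly labeled cell and an empty box are instances of the same event: *none of the first few sample points in a cell containing $x$ has the label of $x$.* One calculation bounds the probability of this event (Lemma 3). If it does not occur, and $x$ is away from the opposite class, then $x$ is classified correctly (Theorem 4). No guarantee has to hold for all cells simultaneously, and the rule for predicting in empty cells never enters.

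We also raise the passive lower bound to $\Omega(\epsilon^{-1-d/n})$, which makes the comparison of exponents immediate. This settles the case $d=n=2$ as well, where the two original exponents coincide and so do not imply the claimed separation.

Section 3 fixes the setting, Section 4 bounds the error and the number of queries, and Section 5 proves the main result, Theorem 8. That section also derives the result of Urner et al. on proper learning (their Theorem 11). Their Theorem 14, on improper learning of VC classes, is not treated here.

## 2. Related Work

Labeling a sample by descending a cluster tree was proposed by Dasgupta and Hsu (2008). The form of PL used here comes from Urner et al. (2011). After PLAL, Kpotufe et al. (2015) analyzed hierarchical labeling with low noise and data-dependent partitions. Kontorovich et al. (2018) and Dasgupta and Freund (2023) developed different active learners for metric spaces. These works address broader settings. We know of no simpler proof of the PLAL separation than the original, so we compare against that one.

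Several of our ingredients are borrowed. Summing the inequality $p(1-p)^t\le 1/(et)$ over a partition is the standard missing-mass calculation (Shalev-Shwartz and Ben-David, 2014, Lemma 19.2). Our contribution is to apply it to the label classes inside each cell, so that it controls inferred labels and nearest neighbors together. The query count in Section 4.3 is the argument of Urner et al. (2013), reproved in our notation. Lower bounds from one heavy atom and many randomly labeled light atoms go back to Ehrenfeucht et al. (1989). Urner et al. put the light atoms on faces of the cube. We use a full-dimensional grid far from the heavy atom, as Hanneke et al. (2023) do with a net for average Hölder smoothness.

## 3. Definitions

**Passive and active learning.** Let $\mathcal X=[0,1]^d$. A distribution $P=(\mu,l)$ consists of a marginal $\mu$ and a measurable labeling $l:\mathcal X\to\{0,1\}$. We write $\mathrm{Err}_P(h)=\mu\{x:h(x)\ne l(x)\}$. The sample $x_1,\dots,x_m$ is i.i.d. from $\mu$, and repeated points are counted separately. A passive learner receives all the labels, while an active learner requests them one at a time.

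For a class $\mathcal Q$ of distributions, $m[\mathcal A,\mathcal Q]$ is the sample size that a passive learner $\mathcal A$ needs to reach error at most $\epsilon$ with probability at least $1-\delta$, for every $P\in\mathcal Q$. For an active learner, $m^{\rm act}[\mathcal A,\mathcal Q]$ is the least $M$ such that, for some unlabeled sample size and every $P\in\mathcal Q$, with probability at least $1-\delta$ it makes at most $M$ queries and has error at most $\epsilon$.

As in Urner et al. (2013), asymptotics refer to $\epsilon\to0$ with everything else, including $\delta\in(0,1)$, fixed. They suppress logarithmic factors, and we display them.

**Probabilistic Lipschitzness.** For binary labels the condition reads as follows.

**Definition 1.** *Let $B_\lambda$ be the set of $x$ with $\mu\{z: l(z)\neq l(x),\ \|z-x\|<\lambda\}>0$. The class $\mathcal Q^d_\phi$ consists of the distributions with $\mu(B_\lambda)\le\phi(\lambda)$ for all $\lambda>0$.*

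When we write $\phi(\lambda)=\lambda^n$, values above $1$ are understood to be truncated.

## 4. The PLAL Labeling Procedure

### 4.1. The algorithm

Fix a binary tree of measurable *cells*, with root $\mathcal X$, in which each cell is partitioned by its two children. Let $C_j(x)$ be the level-$j$ cell containing $x$. Let $\lambda_j$ be such that any two points in one level-$j$ cell are at distance less than $\lambda_j$.

PLAL has an accuracy parameter $\eta\in(0,1)$ and a confidence parameter $\gamma\in(0,1)$. They determine the query numbers
$$q_j=\left\lceil\frac{2j\ln2+\ln(1/\gamma)}{\eta}\right\rceil .$$
Until Section 4.4 we use only that these are nondecreasing, unbounded positive integers.

The *poll* of a level-$j$ cell consists of the first $q_j$ sample points in it, or all of them if there are fewer. Every cell has a poll, whether or not the algorithm visits it.

> **PLAL.** Start at the root. On visiting a cell, query its poll.
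> - If the poll includes every sample point of the cell, stop at this cell.
> - Otherwise, if the poll is unanimous, give its label to all sample points of the cell and stop at this cell.
> - Otherwise, visit both children.

Going down the tree, cells shrink and query numbers do not decrease. Hence
$$x_i\text{ in the poll of }C_j(x_i)\quad\Longrightarrow\quad x_i\text{ in the poll of }C_k(x_i)\text{ for all }k\ge j. \tag{1}$$
In particular, labels reused from ancestors already belong to the current poll, so this description agrees with Algorithm 1 of Urner et al. (2013).

The procedure halts because $q_j\to\infty$. The cells at which it stops are the *leaves*, and they partition $\mathcal X$. The learner $\mathrm{NN}\circ\mathrm{PLAL}$ predicts at $x$ the label that PLAL gave to the nearest sample point in the leaf of $x$. If that leaf has no sample point, it searches the parent cell instead.

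### 4.2. Error-bound

Let $P\in\mathcal Q^d_\phi$. Call a point $x$ *$k$-safe* if every sample point at distance less than $\lambda_k$ from $x$ has true label $l(x)$.

**Lemma 2.** *The leaf of a $k$-safe point has level at most $k$. A given sample point, or an independent draw from $\mu$, fails to be $k$-safe with probability at most $\phi(\lambda_k)$.*

**Proof.** If $x$ is $k$-safe, all sample points in $C_k(x)$ have the same label, so PLAL does not split that cell. Conditionally on any value $x\notin B_{\lambda_k}$, the other sample points almost surely avoid the null set in Definition 1, so $x$ is almost surely $k$-safe. ∎

Call $x$ *supported at level $j$* if the poll of $C_j(x)$ contains a point with label $l(x)$.

**Lemma 3.** *An independent draw $x\sim\mu$ is unsupported at level $j$ with probability at most $2^j/m+1/q_j$.*

**Proof.** Fix a level-$j$ cell $C$ and a label $y$ such that $A=C\cap l^{-1}(y)$ has positive mass. If the poll of $C$ misses $A$, then either the whole sample misses $A$, or the first $q_j$ sample points in $C$ exist and miss $A$. Extend the sample to an infinite i.i.d. sequence. Its successive points in $C$ are i.i.d. from $\mu(\cdot\mid C)$, so
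$$\Pr[\text{the poll of $C$ misses }A]\le(1-\mu(A))^m+\Big(1-\frac{\mu(A)}{\mu(C)}\Big)^{q_j}. \tag{2}$$
Multiply by $\mu(A)$ and apply $p(1-p)^t\le pe^{-pt}\le 1/(2t)$ to each term:
$$\Pr[x\in A\text{ and the poll of $C$ misses }A]\le\frac1{2m}+\frac{\mu(C)}{2q_j}.$$
Now sum over the two labels and the $2^j$ cells. ∎

**Theorem 4.** *For every $k\ge0$, the classifier $h$ returned by $\mathrm{NN}\circ\mathrm{PLAL}$ satisfies*
$$\mathbb E\,\mathrm{Err}_P(h)\le\phi(\lambda_k)+\sum_{j=0}^k\Big(\frac{2^j}m+\frac1{q_j}\Big).$$

**Proof.** By Lemmas 2 and 3, it suffices to show that $h(x)=l(x)$ whenever $x$ is $k$-safe and supported at levels $0,\dots,k$.

The leaf of such an $x$ is $C_j(x)$ for some $j\le k$. Support at level $k$ places a sample point in $C_k(x)\subseteq C_j(x)$. So the nearest sample point $z$ in the leaf is at distance less than $\lambda_k$, and $l(z)=l(x)$ by safety. PLAL gives $z$ either its true label or the unanimous label of the leaf's poll. The latter is also $l(x)$, by support at level $j$. ∎

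### 4.3. Bound on the number of queries

**Theorem 5.** *For every $k\ge0$, the number $Q$ of queries satisfies $\mathbb EQ\le 2^kq_k+m\phi(\lambda_k)$.*

**Proof.** By Lemma 2, a queried $k$-safe point lies in a poll of level at most $k$. By (1), it then lies in a poll of level $k$. These polls hold at most $2^kq_k$ points in total. The expected number of sample points that are not $k$-safe is at most $m\phi(\lambda_k)$. ∎

### 4.4. Bounds for dyadic trees

From now on $\phi(\lambda)=\lambda^n$ with $n>0$. As in the original theorem, the tree is dyadic: it halves the coordinates in cyclic order. The sides of a level-$j$ cell are at most $2^{-\lfloor j/d\rfloor}$, so we may take $\lambda_j=2\sqrt d\,2^{-j/d}$.

Given $\eta\in(0,1/2)$, let $k$ be the least level with $\lambda_k^n\le\eta$, and run PLAL with parameters $\eta$ and $\gamma=e^{-(k+1)}$. Then every $q_j\ge(k+1)/\eta$, and we have
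$$2^k=O(\eta^{-d/n}),\qquad\phi(\lambda_k)\le\eta,\qquad\sum_{j=0}^k\frac1{q_j}\le\eta. \tag{3}$$

**Corollary 6.** *With these parameters and any $m\ge1/\eta$,*
$$\mathbb EQ=O\big(\eta^{-1}(m\eta)^{d/(n+d)}\log m\big),$$
*where the constant depends only on $d$ and $n$.*

**Proof.** Put $r=(m\eta)^{d/(n+d)}$ and apply Theorem 5 at the level $i$ with $r\le2^i<2r$. Both $i$ and $k$ are $O(\log m)$, so $2^iq_i=O(r\eta^{-1}\log m)$. Also $m\phi(\lambda_i)=O(mr^{-n/d})=O(r/\eta)$. ∎

## 5. Using PLAL for Active Learning

### 5.1. Label savings

We begin with the cost of passive learning.

**Theorem 7.** *Let $d\ge2$ and $\phi(\lambda)=\lambda^n$ with $n>0$. Every passive learner $\mathcal A$, possibly randomized, has $m[\mathcal A,\mathcal Q^d_\phi]=\Omega(\epsilon^{-1-d/n})$.*

**Proof.** Let $\epsilon<1/8$ and $s=(8\epsilon)^{1/n}$. Take a grid $G\subseteq[3/4,1]^d$ with spacing $s$ and $N\ge(4s)^{-d}$ points. Put mass $8\epsilon/N$ on each grid point and the remaining mass at the origin, which gets label $0$. Since $d\ge2$, the origin is at distance more than $1$ from $G$.

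Every labeling of $G$ gives a distribution in $\mathcal Q^d_\phi$. Indeed, $\mu(B_\lambda)=0$ for $\lambda\le s$, and $\mu(B_\lambda)\le8\epsilon\le\lambda^n$ for $s<\lambda\le1$. For $\lambda>1$ there is nothing to check.

Label $G$ by independent fair coins, and suppose $m\le(1-\delta)N/(32\epsilon)$. By Markov's inequality, more than $N/2$ draws land in $G$ with probability at most $16\epsilon m/N\le(1-\delta)/2$.

Otherwise, $u\ge N/2$ grid points are unseen. Given the labeled sample and the learner's randomness, the number of mistakes on them is $\mathrm{Bin}(u,1/2)$. Error at most $\epsilon$ allows at most $N/8\le u/4$ mistakes. By Chebyshev's inequality, this has probability at most $4/u\le8/N$.

Some fixed labeling therefore has success probability at most $(1-\delta)/2+8/N$, which is below $1-\delta$ for small $\epsilon$. So the learner needs $\Omega(N/\epsilon)=\Omega(\epsilon^{-1-d/n})$ examples. ∎

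The next statement contains Theorem 13 of Urner et al. (2013).

**Theorem 8 (main theorem).** *Let $d\ge2$ and $\phi(\lambda)=\lambda^n$ with $n>0$. For every passive learner $\mathcal A$,*
$$m^{\rm act}[\mathrm{NN}\circ\mathrm{PLAL},\mathcal Q^d_\phi]=O\Big(\epsilon^{-1-\frac{d^2}{n(n+d)}}\log\frac1\epsilon\Big),\qquad m[\mathcal A,\mathcal Q^d_\phi]=\Omega\big(\epsilon^{-1-\frac dn}\big).$$
*In particular, $m^{\rm act}[\mathrm{NN}\circ\mathrm{PLAL},\mathcal Q^d_\phi]=o(m[\mathcal A,\mathcal Q^d_\phi])$. The active learner uses $O(\epsilon^{-1-d/n})$ unlabeled points.*

**Proof.** Use the parameters of Section 4.4 with $\eta=\epsilon\delta/6$ and $m=\lceil2^{k+1}/\eta\rceil$. Theorem 4 and (3) give $\mathbb E\,\mathrm{Err}_P(h)\le3\eta=\epsilon\delta/2$. Since $m\eta=O(\eta^{-d/n})$, Corollary 6 gives $\mathbb EQ\le M$ for some
$$M=O\Big(\epsilon^{-1-\frac{d^2}{n(n+d)}}\log\frac1\epsilon\Big)$$
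that does not depend on $P$. By Markov's inequality, each of the events $\mathrm{Err}_P(h)>\epsilon$ and $Q>2M/\delta$ has probability at most $\delta/2$. This proves the upper bound.

The lower bound is Theorem 7, and the separation follows from $d/(n+d)<1$. ∎

### 5.2. Proper learning

The same calculation yields Theorem 11 of Urner et al. (2013). The goal is now to output a member of a class $H$ whose error is within $\epsilon$ of the best in $H$.

We use the standard uniform convergence theorem (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8). There is a universal constant $c$ such that, if $H$ has VC-dimension $v$ and $m\ge c(v+\ln(1/\beta))/\alpha^2$, then with probability at least $1-\beta$ all empirical errors in $H$ are within $\alpha$ of the true errors.

**Theorem 9.** *Let $d,v\ge1$, $\phi(\lambda)=\lambda^n$ with $n>0$, and $\delta<1/2$. For every $H$ of VC-dimension $v$, empirical risk minimization on the labels from PLAL learns $H$ over $\mathcal Q^d_\phi$ with $O(\epsilon^{-(n+2d)/(n+d)}\log(1/\epsilon))$ queries. For some such $H$, every passive proper learner needs $\Omega(\epsilon^{-2})$ examples.*

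**Proof.** Use the parameters of Section 4.4 with $\eta=\epsilon\delta/24$. Suppose a $k$-safe sample point $x_i$ is mislabeled. Its leaf has some level $j\le k$, and the poll of that leaf consists of $q_j$ points of the opposite label. Deleting $x_i$ from the sample leaves this poll unchanged.

Apply the proof of Lemma 3 to $x_i$ and the other $m-1$ points. The poll is full, so only the second term of (2) is needed, and the probability for level $j$ is at most $1/q_j$. By Lemma 2 and (3), the expected fraction of wrong labels is at most $2\eta$. It exceeds $\epsilon/4$ with probability at most $\delta/3$.

Take $m=\Theta(\epsilon^{-2})$ large enough that $m\ge1/\eta$ and uniform convergence holds with $\alpha=\epsilon/4$ and $\beta=\delta/3$. Outside the two failure events, the error of each hypothesis on the PLAL labels is within $\epsilon/2$ of its true error. The minimizer then has excess error at most $\epsilon$. Corollary 6 and Markov's inequality give the query bound, with failure probability $\delta/3$.

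For the lower bound, take points $a,b$ at distance $1$. Let $H$ consist of the functions that take equal values at $a$ and $b$, are arbitrary on $v-1$ further fixed points, and vanish elsewhere. Its VC-dimension is $v$. Give $a$ and $b$ opposite labels and masses $1/2\pm\epsilon$, in either order. Both distributions lie in $\mathcal Q_\phi^d$, and a successful proper learner tells them apart. Their $m$-fold products must therefore have total variation distance at least $1-2\delta$. The relative entropy between these products is $O(m\epsilon^2)$, so Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ forces $m=\Omega(\epsilon^{-2})$. ∎

## Appendix

### The choice of parameters

The original theorem leaves PLAL's internal parameters open, and Section 4.4 chooses them to make the proof shortest. The same label bound holds if $\eta$ and $\gamma$ are constant multiples of $\epsilon$ and $\delta$, with a logarithmic factor more unlabeled data. This variant is not needed above. It combines (2) with the union bound over cells used by Urner et al. (2013).

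Take $\eta=\epsilon/9$ and $\gamma=\delta/16$. Let $k$ be the least level with $\lambda_k^n\le\eta$, and let $m=2^kq_k$. For a cell $C$ of level $j\le k$, call $A=C\cap l^{-1}(y)$ *heavy* if $\mu(A)>\eta(\mu(C)+2^{-k})$. By (2), the poll of $C$ misses a heavy $A$ with probability at most $2e^{-\eta q_j}\le2\gamma4^{-j}$. Level $j$ has at most $2^{j+1}$ heavy sets. So, with probability at least $1-8\gamma$, none is missed at any level up to $k$.

The proof of Theorem 4 uses support only at the leaf and at level $k$. The leaves of level at most $k$ are disjoint and number at most $2^k$, so their non-heavy label classes have total mass at most $4\eta$. The same holds for the level-$k$ cells. By the proof of Lemma 2 and Fubini's theorem, the points that are not $k$-safe almost surely have mass at most $\eta$. The error is therefore at most $9\eta=\epsilon$ with probability at least $1-\delta/2$.

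Finally, Theorem 5 at level $i=\lceil kd/(n+d)\rceil\le k$ gives
$$\mathbb EQ\le q_k\big(2^i+2^k\phi(\lambda_i)\big)=O\big(q_k2^{kd/(n+d)}\big)=O\Big(\epsilon^{-1-\frac{d^2}{n(n+d)}}\log\frac1\epsilon\Big).$$
Markov's inequality turns this into a bound that fails with probability at most $\delta/2$.
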